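\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\PL}{\mathcal P_{\rm Lip}}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\sign}{sign}

\title{On Rate-Optimal Classification from Privatised Data\\ in Normed and in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a fixed Euclidean space, the rate of locally private classification depends on twice the intrinsic dimension $s$ of the inputs, and not on the ambient dimension. We show that the factor two reflects the geometry of the ambient space, and we find what replaces it in general. The support of the inputs is unknown, a geometric margin condition holds, and no density assumption is made. For the unit ball of every separable normed space of dimension at least $s$, we determine the minimax excess risk of non-interactive mechanisms up to a subpolynomial factor that is uniform over all such spaces. The norm enters only through a modulus of embeddability into Hilbert space. In $L_p$ the effective dimension is $\max\{2,p\}\,s$, and in the $d$ dimensional cube with the maximum norm the sample size is effectively divided by $d^s$. For an arbitrary separable metric space, the minimax excess risk tends to zero if and only if the space embeds uniformly into Hilbert space, and we identify the best multiplier of the intrinsic dimension. None of these effects occurs for observable data. Finally, in $\ell_p$, $2<p<\infty$, sequential interaction achieves effective dimension at most $2s+p$ in place of $ps$.
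\end{abstract}

\section{Introduction}

Nonparametric classification from many features, or from curves, is feasible because the inputs often lie on a set of small intrinsic dimension. For observable data this set need not be known: the sample reveals it, and nearest neighbour and prototype rules exploit it in any separable metric space \citep{GW21}. Under \emph{local differential privacy} (LDP) the statistician never sees an input \citep{KLNRS11,DJW18}. If the mechanism is non-interactive, then it must be fixed before anything is known about the location of the data.

\citet{BB19} found the minimax rate of private classification in $\R^d$ under the strong density assumption. Privacy replaces $d$ by $2d$ in their exponent. \citet{CGTW} removed that assumption for partitioning rules. They allowed a mixture of a discrete distribution and of a continuous one on an unknown $d_a$ dimensional subspace, and their exponent depends on $2d_a$ and not on $d$. There the ambient space is fixed, and the constants depend on it. \citet{GKW26} obtained the same doubling in every separable metric space, but their partition is generated by unlabelled observations that are published without privatisation. Public data are also used by \citet{MY23}. In the central model of privacy, \citet{BKK22} proved universal consistency in doubling spaces.

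These results suggest a general principle: local privacy doubles the intrinsic dimension, and the ambient space is irrelevant. We decide when this is true if \emph{all} the data are private. Let $n$ be the sample size, $\alpha$ the privacy level, $N=n\alpha^2$, $s$ the intrinsic dimension and $\kappa$ the margin parameter. Our main theorem states that on the unit ball of any separable normed space of dimension at least $s$, the non-interactive minimax excess risk is
\[
N^{o(1)}\min\Big\{1,\ \inf_{0<h\le 1}\Big(h^\kappa+\frac{1}{\delta(h)^{s}\sqrt N}\Big)\Big\}.
\]
Here $\delta(h)$ measures how well a map into Hilbert space can keep apart points at distance $h$. For $L_p$ the formula gives
\[
N^{-\frac{\kappa}{2\kappa+\max\{2,p\}s}+o(1)} .
\]
Thus the familiar factor $2$ is replaced by the cotype of $L_p$. For general metric spaces we characterise when there is a uniform rate, when there is a polynomial one, and when the doubling principle holds. For continuous curves with the supremum norm, for example, there is no uniform rate, however small $s$ is.

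The main work is in the lower bound, and it draws on several earlier ideas. Duality between Hilbert space embeddings and Poincar\'e inequalities was used by \citet{AKR18} to characterise the norms that can be sketched. Hilbert space factorisations govern non-interactive private learning of a given concept class \citep{DF19,ENU20}. Parities are the classical hard functions for LDP \citep{KLNRS11}, and our hybrid argument is related to that of \citet{CU21}. The difficulty here is to obtain the exact exponent, for an arbitrary norm, from distributions that have small dimension at every scale.

Section \ref{s:obs} introduces the model and records the benchmark rates. Section \ref{s:ldp} contains the results for privatised data, which are discussed in Section \ref{s:disc}. All proofs are in the Appendix.

\section{Classification from observable data}\label{s:obs}

Let $X$ take values in a separable metric space $(\X,\rho)$, let $\mu$ be its distribution, and let $Y$ be a $\pm1$ valued label. The data $(X_1,Y_1),\dots,(X_n,Y_n)$ are i.i.d.\ copies of $(X,Y)$. Put
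\[
m(x)=\E[Y\mid X=x],\qquad \nu(A)=\int_A m\,d\mu,\qquad |\nu|(A)=\int_A|m|\,d\mu .
\]
The error probability $L(D)=\PP\{D(X)\ne Y\}$ attains its minimum $L^*$ at $D^*=\sign m$, and
\begin{equation}\label{excess}
L(D)-L^*=|\nu|\{D\ne D^*\},
\end{equation}
see \citet[Theorem 2.2]{DGL96}.

Fix $s>0$, $\kappa>0$, $c_0\ge3$ and $c^*\ge1$. Let $\cP$ be the class of distributions of $(X,Y)$ for which the next two conditions hold with some Borel set $S$, $\mu(S)=1$, and some version of $m$. The set $S$ is unknown. The \emph{dimension condition} is that, for all $0<t\le1$,
\begin{equation}\label{dim}
S\text{ is a union of at most }c_0t^{-s}\text{ sets of diameter at most }t .
\end{equation}
These sets can be taken to be disjoint and Borel, and we then call them \emph{$t$-cells}. The \emph{geometric margin condition} is that, for all $0<h\le1$,
\begin{equation}\label{mar}
|\nu|(\partial_h)\le c^*h^\kappa,\qquad
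\partial_h=\{x\in S:\ m(x)m(z)<0\text{ for some }z\in S\text{ with }\rho(x,z)<h\}.
\end{equation}
This is a form of the margin-noise condition of \citet[Chapter 8]{SC08}.

For $\kappa=1+\gamma\ge1$, let $\PL$ be the class in which (\ref{dim}) holds, $m$ is $1$-Lipschitz, and the usual margin condition $\mu\{0<|m|\le t\}\le c^*t^\gamma$ holds for $t>0$. In this class $0<|m|\le h$ on $\partial_h$. Therefore $\PL\subset\cP$.

\begin{Example}
Let $S$ consist of a bounded part of a $d_a$ dimensional subspace of a normed space and of finitely many atoms, as in \citet{CGTW}. Then (\ref{dim}) holds with $s=d_a$, and $c_0$ does not depend on the ambient dimension.
\end{Example}

\begin{Example}\label{ex:latent}
Let $X$ be an unknown Lipschitz function of a latent vector in $[0,1]^s$, for instance a curve determined by $s$ hidden parameters. Then (\ref{dim}) holds, and $c_0$ depends only on $s$ and on the Lipschitz constant.
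\end{Example}

Throughout, $0<\alpha\le1$ and $N=n\alpha^2\ge3$. The positive constants $c,C$ may change from line to line. They depend only on $s,\kappa,c_0,c^*$, and on $p$ in statements about $\ell_p$ or $L_p$.

Given disjoint cells $A_j$, the partitioning rule decides on $A_j$ by the sign of $\sum_iY_i\I_{\{X_i\in A_j\}}$. Its privatised version adds to each summand an independent Laplace variable with standard deviation $\sigma_Z=2\sqrt2/\alpha$. The following benchmark is a variant of Theorems 1 and 3 of \citet{GKW26}. It is proved in Appendix \ref{a:bench}.

\begin{lemma}\label{l:bench}
Suppose that $n$ further unlabelled copies of $X$ are public. In every separable metric space they generate cells for which, uniformly over $\cP$, the expected excess risk is at most $Cn^{-\kappa/(2\kappa+s)}$ for the partitioning rule and at most $CN^{-\kappa/(2\kappa+2s)}$ for its privatised version.
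\end{lemma}

For observable data the unlabelled copies are obtained by splitting the sample. Thus, without privacy, the same bound holds in every ambient space.

\section{Classification under local differential privacy}\label{s:ldp}

From now on there are no public data. We allow public randomness that is independent of the data. Given this randomness, a \emph{non-interactive} mechanism generates the messages $Z_i\sim Q_i(\cdot\mid X_i,Y_i)$ independently, where
\[
Q_i(A\mid x,y)\le e^\alpha Q_i(A\mid x',y')\qquad\text{for all }A,\ (x,y),\ (x',y').
\]
In a \emph{sequentially interactive} mechanism, $Q_i$ may also depend on $Z_1,\dots,Z_{i-1}$. A classifier $\widetilde D_n$ is computed from the messages and the public randomness. Let
\[
R_n(\cP)=\inf\ \sup_{\cP}\ \big(\E\{L(\widetilde D_n)\}-L^*\big),
\]
where the infimum is over all non-interactive mechanisms and all classifiers. We write $R_n^{\rm int}$ when sequential interaction is allowed.

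For $0<h\le1$, define the \emph{Hilbert modulus} $\delta(h)$ of $\X$ as the supremum of those $\delta\in[0,h]$ for which some $F:\X\to\ell_2$ satisfies
\begin{equation}\label{F}
\|F(x)-F(z)\|^2\le\rho(x,z)\ \text{ for all }x,z,\qquad
\|F(x)-F(z)\|^2\ge\delta\ \text{ if }\rho(x,z)\ge h .
\end{equation}
Such maps are close relatives of the threshold maps of \citet{AKR18}. With $1/0=\infty$, set
\[
r(N)=\min\Big\{1,\ \inf_{0<h\le1}\Big(h^\kappa+\frac1{\delta(h)^{s}\sqrt N}\Big)\Big\}.
\]

Our mechanism replaces cell indicators by the random features of \citet{RR07}. Take $F=(F_1,F_2,\dots)$ as in (\ref{F}) with $0<\delta\le h$, and let $\lambda=(\log N)/\delta$. Put
\[
\phi_i(x)=\cos\Big(\sqrt{2\lambda}\sum_jg_{ij}F_j(x)+U_i\Big),
\]
where the $g_{ij}$ are standard normal, the $U_i$ are uniform on $[0,2\pi]$, and all are independent and public. For each $x$ the series converges almost surely, and we set it to zero where it diverges. Each data holder sends one number, and the decision is a weighted vote:
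\begin{equation}\label{rule}
Z_i=Y_i\phi_i(X_i)+\sigma_Z\epsilon_i,\qquad
\widetilde D_n(x)=\sign\sum_{i=1}^nZ_i\phi_i(x).
\end{equation}
The $\epsilon_i$ are independent centred Laplace variables of unit variance. Since $|Y_i\phi_i(X_i)|\le1$, this mechanism is $\alpha$-LDP. The next theorem is proved in Appendix \ref{a:up}.

\begin{theorem}\label{t:up}
In every separable metric space and for every distribution in $\cP$, rule (\ref{rule}) satisfies
\[
\E\{L(\widetilde D_n)\}-L^*\le c^*h^\kappa+\frac{20c_0(\log N)^s}{\delta^s\sqrt N}.
\]
Consequently, $R_n(\cP)\le C(\log N)^s\,r(N)$.
\end{theorem}

The usual hypercube argument, as in \citet{BB19}, gives a lower bound that does not see the norm; see Appendix \ref{a:eu}.

\begin{lemma}\label{l:eu}
Let $\X$ be the closed unit ball of a separable normed space of dimension at least $s$. Then $R^{\rm int}_n(\cP)\ge cN^{-\kappa/(2\kappa+2s)}$, and the same holds for $\PL$.
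\end{lemma}

Our main result shows that it is the upper bound which is sharp. It is proved in Appendix \ref{a:main}.

\begin{theorem}\label{t:main}
Let $\X$ be the closed unit ball of a separable normed space of dimension at least $s$, finite or infinite. Then
\begin{equation}\label{main}
e^{-C\sqrt{\log N}}\,r(N)\ \le\ R_n(\cP)\ \le\ C(\log N)^s\,r(N),
\end{equation}
where $C$ does not depend on the space. Moreover,
\begin{equation}\label{mainlip}
R_n(\PL)\ge e^{-C\sqrt{\log N}}\,h^{1+\gamma}\qquad\text{whenever }0<h\le1\text{ and }h^\gamma\delta(h)^s\le N^{-1/2}.
\end{equation}
\end{theorem}

The lower bound has three steps. First, by duality, a small modulus yields a reversible Markov chain on a finite subset of $\X$. Running the chain produces a random pair of small, distant clusters that no fixed function distinguishes well. Second, we add scaled independent copies of this pair and label the resulting clusters by parity. This makes the distinguishing advantage at most $N^{-1/2}$, at a subpolynomial cost in the geometry. Third, we restore the dimension condition by retaining only $J\approx\delta(h)^{-s}$ random points of the clusters. We prove that a non-interactive procedure can then do essentially no better than to learn the $J$ labels one by one.

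To apply the theorem, we compute the modulus of $\ell_p^d$, that is, of $\R^d$ with the $p$-norm. For $p<\infty$, the case $d=\infty$ stands for either $\ell_p$ or $L_p[0,1]$. The proof is in Appendix \ref{a:lp}.

\begin{lemma}\label{l:lp}
For the unit ball of $\ell_p^d$ we have $\delta(h)=h$ if $1\le p\le2$. If $2<p\le\infty$, then, with $h^\infty=0$,
\[
c\max\{h^{p/2},\,hd^{1/p-1/2}\}\le\delta(h)\le25\max\{h^{p/2},\,hd^{1/p-1/2}\}.
\]
\end{lemma}

Optimising over $h$ gives the following rates.

\begin{corollary}\label{c:lp}
Let $\X$ be the unit ball of $\ell_p^d$ with $d\ge s$. If $1\le p\le2$, then $R_n(\cP)$ and $R_n(\PL)$ are of order $N^{-\kappa/(2\kappa+2s)}$, up to a factor $(\log N)^s$ and with constants free of $d$. If $2<p\le\infty$, then, uniformly in $d$,
\[
R_n(\cP)=N^{o(1)}\min\bigg\{N^{-\frac{\kappa}{2\kappa+ps}},\ \Big(\frac{d^{\,s(1-2/p)}}{N}\Big)^{\frac{\kappa}{2\kappa+2s}}\bigg\}.
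\]
\end{corollary}

For $p\le2$, the private rate of Lemma \ref{l:bench} is thus attained, up to logarithms, without public data. For $p>2$ and $d=\infty$ it cannot be attained. For the maximum norm, whose balls are the cells of a cubic partition, the effective sample size is $N/d^s$.

The coefficient $p$ of the dimension is not caused by the generality of (\ref{mar}). For $2<p<\infty$ and $d=\infty$, Theorem \ref{t:main} gives
\begin{equation}\label{lipgap}
N^{-\frac{1+\gamma}{2\gamma+ps}-o(1)}\le R_n(\PL)\le N^{-\frac{1+\gamma}{2+2\gamma+ps}+o(1)} .
\end{equation}

Next, we drop the linear structure. A \emph{uniform embedding} is an injective map that is uniformly continuous together with its inverse. Define the \emph{Hilbert exponent} of $\X$ by
\[
q(\X)=\limsup_{h\downarrow0}\frac{2\log\delta(h)}{\log h}\in[2,\infty].
\]
The following characterisation is proved in Appendix \ref{a:metric}.

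\begin{theorem}\label{t:metric}
Let $\X$ be any separable metric space, fix $\alpha$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] For any $s$ and $\kappa$, $R_n(\cP)\to0$ if and only if $\X$ embeds uniformly into $\ell_2$. If it does not, then even $R_n^{\rm int}(\cP)$ and $R_n^{\rm int}(\PL)$ are bounded away from zero.
\item[(b)] For any $s$ and $\kappa$, $R_n(\cP)=O(N^{-a})$ for some $a>0$ if and only if $q(\X)<\infty$.
\item[(c)] Let $2\le q<\infty$ and $\kappa>0$. The bound $R_n(\cP)\le N^{-\kappa/(2\kappa+qs)+o(1)}$ holds for every $s>0$ if and only if $q\ge q(\X)$.
\end{enumerate}
\end{theorem}

By (c), the doubling principle holds for all $s$ exactly when $q(\X)=2$. The unit ball of $C[0,1]$ contains that of every $\ell_\infty^d$ isometrically. Its modulus is therefore zero by Lemma \ref{l:lp}, and the negative part of (a) applies. The existence of separable metric spaces with no uniform embedding into $\ell_2$ goes back to \citet{E69}.

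Our last theorem shows that Theorem \ref{t:main} does not extend to interactive mechanisms. Its proof, in Appendix \ref{a:int}, grows a forest of partitions from privatised coordinatewise medians.

\begin{theorem}\label{t:int}
For the unit ball of $\ell_\infty^d$ and for that of $\ell_p$, $2<p<\infty$, respectively,
\[
R_n^{\rm int}(\cP)\le C(\log N)^C\Big(\frac dN\Big)^{\frac{\kappa}{2\kappa+2s}}
\qquad\text{and}\qquad
R_n^{\rm int}(\cP)\le C(\log N)^CN^{-\frac{\kappa}{2\kappa+2s+p}} .
\]
\end{theorem}

In the cube, interaction replaces $d^s$ by $d$. In $\ell_p$ it gives a polynomially faster rate whenever $(p-2)s>p$. By Lemma \ref{l:eu}, the ratio of the optimal exponents with and without interaction tends to $p/2$ as $s\to\infty$.

\section{Discussion}\label{s:disc}

For observable data, rates can be guaranteed from the geometry of the support alone. A non-interactive private mechanism has to serve all possible supports at once, and so it pays for the geometry of the whole space. In normed spaces this price is given by the Hilbert modulus, and a kernel rule with one Laplace-perturbed number per individual is optimal up to a subpolynomial factor. In $L_p$ with $p>2$, the public prototypes used in earlier work improve the exponent of the rate. In $C[0,1]$ they make a uniform rate possible.

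Some questions remain. For the subclass $\PL$ and $p>2$, the denominators in (\ref{lipgap}) differ by $2$, and we have not closed this gap. The exact interactive exponent in $\ell_p$ is also open. Our hard distributions are not confined to $s$ dimensional affine subspaces, so we claim no such loss for flat supports. Finally, the tuning of our rules uses $s$ and $\kappa$, and we have not studied adaptation to them.

\appendix
\section{Proofs}

We write $Pf=\int f\,dP$, and $B(x,t)$ for a closed ball. We use two facts from \citet{S38}. A symmetric kernel $\psi$ vanishing on the diagonal has the form $\|F(x)-F(z)\|^2$, with $F$ Hilbert space valued, if and only if $\sum_{i,j} a_ia_j\psi(x_i,x_j)\le0$ whenever $\sum_i a_i=0$. Such kernels are said to be of \emph{negative type}. Moreover, the distance of $L_p$ is of negative type for $1\le p\le2$.

\subsection{Proof of Lemma \ref{l:bench}}\label{a:bench}

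Among the public points choose a maximal set $\{z_j\}$ with mutual distances greater than $h/8$. By (\ref{dim}), it has at most $K=c_0(h/8)^{-s}$ elements. Let $A_j=B(z_j,h/4)\setminus\bigcup_{i<j}A_i$, and decide arbitrarily outside these cells. A point of $S$ outside them lies in an $h/8$-cell containing no public point. Since $u(1-u)^n\le1/n$ on $[0,1]$, the expected mass of such points is at most $K/n$.

If $m$ takes both signs on $A_j\cap S$, then $|\nu|(A_j\setminus\partial_h)=0$. Any other cell contributes to (\ref{excess}) at most the absolute error of the estimate of $\nu(A_j)$. The mean of this error is at most $\sqrt{\mu(A_j)/n}$ for observable data and at most $3/\sqrt N$ for privatised data. The two risks are thus bounded by
\[
c^*h^\kappa+K/n+\sqrt{K/n}\qquad\text{and}\qquad c^*h^\kappa+K/n+3K/\sqrt N .
\]
Take $h=n^{-1/(2\kappa+s)}$ and $h=N^{-1/(2\kappa+2s)}$, respectively. \qed

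\subsection{Proof of Theorem \ref{t:up}}\label{a:up}

Let $T_n(x)=\frac2n\sum_iZ_i\phi_i(x)$. We have
\[
2\E\{\phi_i(x)\phi_i(z)\}=K(x,z):=e^{-\lambda\|F(x)-F(z)\|^2}.
\]
Hence $\E T_n(x)=\int K(x,z)\nu(dz)$, and $\operatorname{Var}T_n(x)\le4(1+\sigma_Z^2)/n\le36/N$.

Put $t=1/\lambda<h$. Let $A$ be a $t$-cell with $|\nu|(A)>0$, and let $x\in A\setminus\partial_h$ with $m(x)\ne0$. Every $z\in S$ with $m(x)m(z)<0$ has $\rho(x,z)\ge h$. Such a point lies outside $A$, and $K(x,z)\le1/N$. For $z\in A$ we have $K(x,z)\ge1/e$. Therefore
\[
D^*(x)\,\E T_n(x)\ge|\nu|(A)/e-1/N .
\]
An error at $x$ thus implies $|T_n(x)-\E T_n(x)|+1/N\ge|\nu|(A)/e$. By Markov's inequality, this has probability at most $7e/(\sqrt N|\nu|(A))$. Integrating with respect to $|\nu|$, each set $A\setminus\partial_h$ contributes at most $20/\sqrt N$ to the expectation of (\ref{excess}). There are at most $c_0\lambda^s$ cells, and $\partial_h$ contributes at most $c^*h^\kappa$. The last assertion follows with $\delta=\delta(h)/2$. \qed

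\subsection{Proof of Lemma \ref{l:eu}}\label{a:eu}

All our lower bounds use distributions of the following form. Fix $x_0\in\X$ and $0<b\le1$. Under $P_0$, let $X=x_0$ and $\E Y=0$. For $\xi=(x,y)\in\X\times\{\pm1\}$, under $P_\xi$ let $X=x$ and $\E Y=by$. Given \emph{atoms} $\xi_j=(x_j,y_j)$, $1\le j\le J$, and $0<w\le1/(2J)$, put
\begin{equation}\label{atomic}
P=(1-Jw)P_0+w\sum_{j=1}^JP_{\xi_j}.
\end{equation}
Suppose that atoms of opposite signs are at distance at least $h_0>0$. Then
\begin{equation}\label{atomrisk}
L(D)-L^*=bw\sum_j\I_{\{D(x_j)\ne y_j\}},
\end{equation}
and the following hold with $S=\{x_0,\dots,x_J\}$.
\begin{enumerate}
\item[(i)] If $bJw\le h_0^\kappa$, then (\ref{mar}) holds. Indeed, $\partial_h$ is empty for $h\le h_0$, and $|\nu|(\X)=bJw$.
\item[(ii)] If $b=h_0/2$, $Jw\le b^\gamma$ and $\rho(x_0,x_j)\ge b$ for all $j\ge1$, then the Lipschitz and margin conditions of $\PL$ hold. Here $m$ is $1$-Lipschitz on $S$, and it extends to $\X$ with the same constant and bound.
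\end{enumerate}

Now let $k=\lceil s\rceil$. An Auerbach basis of a $k$ dimensional subspace satisfies $\max|a_i|\le\|\sum a_ie_i\|\le k\max|a_i|$. For small $h$ let $g=\lfloor h^{-s/k}/(2k^2)\rfloor$. Let $x_1,\dots,x_J$ be the points $h\sum a_ie_i$ with $a_i\in\{1,\dots,g\}$. They are $h$-separated, their norms are at most $1/2$, and $ch^{-s}\le J\le h^{-s}$. For $h\le t\le1$, group $\lceil t/(kh)\rceil$ consecutive values in each coordinate. This covers the points by at most
\[
(1+gkh/t)^k\le(1+1/(2k))^k\,t^{-s}\le2t^{-s}
\]
sets of diameter at most $t$. For $t<h$ use singletons. With $x_0$ on the unit sphere, (\ref{dim}) holds.

Take $b=1$ for $\cP$ and $b=h/2$ for $\PL$, and define $w$ by $bJw=(h/2)^\kappa/2$. By (i) and (ii), every choice of signs gives a member of the class. Changing one sign changes $P$ by $bw\le Ch^{\kappa+s}$ in total variation.

By \citet[Theorem 1]{DJW18}, an $\alpha$-LDP channel maps two laws at total variation distance $v$ to laws with Kullback--Leibler divergence at most $4(e^\alpha-1)^2v^2$. By the chain rule, the divergence between the two laws of all messages is at most $16N(bw)^2$. This is at most $1/4$ for $h=cN^{-1/(2\kappa+2s)}$. Let the signs be independent and uniform. By Pinsker's inequality, each is then misjudged with probability at least $1/4$. So (\ref{atomrisk}) has mean at least $bJw/4$. \qed

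\subsection{Proof of Theorem \ref{t:main}}\label{a:main}

The first lemma turns a small modulus into a pair of clusters. It holds in every separable metric space.

\begin{lemma}\label{l:clusters}
Let $\delta(h)<\delta<h$ and $\tau\ge1$. There are a finite set $V\subset\X$, a probability measure $\varpi$ on $V$, a random pair $(u,v)\in V^2$ with $\rho(u,v)\ge h$, and probability measures $G_x$ on $V\cap B(x,16\tau^2\delta)$, $x\in V$, such that
\[
\E(G_uf-G_vf)^2\le\frac{50}{\tau}\,\varpi(f^2)\qquad\text{for all }f:V\to\R .
\]
\end{lemma}

\begin{proof}
\emph{Duality.} Call a pair far if its distance is at least $h$. There is a finite $V$ on which no kernel $\psi$ of negative type satisfies both $\psi\le\rho$ everywhere and $\psi\ge\delta$ on far pairs. Otherwise, compactness of $\prod_{x,z}[0,\rho(x,z)]$ would give such a kernel on all of $\X$, since each constraint is closed and involves finitely many points. The associated map $F$ would be continuous, hence of separable range, contradicting $\delta>\delta(h)$.

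View kernels on $V$ as vectors indexed by unordered pairs $e$ of distinct points. Consider the set of vectors with $\psi(e)<\rho(e)$ for all $e$ and $\psi(e)>\delta$ for far $e$. It is convex, open, nonempty, and disjoint from the convex cone of kernels of negative type. Hence a nonzero linear functional is nonpositive on this set and nonnegative on the cone. Write it as $a-a'$, where $a,a'\ge0$ have disjoint supports.

Taking the supremum over the open set shows that $a'$ is supported on far pairs and that $\sum a(e)\rho(e)\le\delta\sum a'(e)$. In particular $a'\ne0$, so we may assume $\sum a'(e)=1$. Let $(u,v)$ be a pair drawn from $a'$, in random order. Since $(f(x)-f(z))^2$ is of negative type,
\begin{equation}\label{poinc}
\E(f(u)-f(v))^2\le\mathcal E(f):=\sum_{e=\{x,z\}}a(e)(f(x)-f(z))^2,\qquad\sum_ea(e)\rho(e)\le\delta .
\end{equation}

\emph{Smoothing.} Let $\varpi$ be the average of the law of $u$ and the uniform law on $V$. Let $(W_t)$ be the continuous time chain with $W_0\sim\varpi$ that jumps from $x$ to $z$ at rate $a(\{x,z\})/\varpi(x)$. It is stationary. Its generator $\mathcal L$ is self-adjoint on $L_2(\varpi)$, and $-\langle f,\mathcal Lf\rangle=\mathcal E(f)$. For $H=e^{\tau\mathcal L}$, (\ref{poinc}) and the spectral theorem give
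\begin{equation}\label{smooth}
\E(Hf(u)-Hf(v))^2\le\sup_{\lambda\ge0}\lambda e^{-2\tau\lambda}\,\varpi(f^2)\le\varpi(f^2)/\tau .
\end{equation}
Summing the expected lengths of the jumps yields $\E\rho(W_0,W_\tau)\le2\tau\delta$. Since $H$ is positive semidefinite, we also have $\E(f(W_\tau)-f(W_0))^2\le2\varpi(f^2)$.

\emph{Truncation.} Let $G_x$ be the law of $W_\tau$ given $W_0=x$, with the mass outside $B(x,16\tau^2\delta)$ moved to $x$. Call $x$ good if the moved mass is at most $1/\tau$. The $\varpi$-mean of the moved mass is at most $1/(8\tau)$, so the points that are not good have $\varpi$-measure at most $1/8$. The laws of $u$ and $v$ are at most $2\varpi$. Therefore both points are good with probability at least $1/2$.

For good $x$, the Cauchy--Schwarz inequality gives
\[
(G_xf-Hf(x))^2\le\tau^{-1}\,\E\{(f(W_\tau)-f(W_0))^2\mid W_0=x\}.
\]
Thus $\E\{\I_{\{u\text{ good}\}}(G_uf-Hf(u))^2\}\le4\varpi(f^2)/\tau$, and likewise for $v$. By (\ref{smooth}) and Minkowski's inequality,
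\[
\E\{\I_{\{u,v\text{ good}\}}(G_uf-G_vf)^2\}\le25\,\varpi(f^2)/\tau .
\]
Conditioning the pair on being good proves the lemma.
\end{proof}

The second lemma is the only place where non-interactivity is used.

\begin{lemma}\label{l:info}
Let $\theta$ be a random variable with finite range. Let $G_\theta^+$ and $G_\theta^-$ be probability measures with disjoint supports in a fixed finite set $V\subset\X$. Suppose that, for some probability measure $\varpi$ on $V$,
\begin{equation}\label{eta}
\E(G^+_\theta f-G^-_\theta f)^2\le\eta^2\varpi(f^2)\qquad\text{for all }f:V\to\R .
\end{equation}
Let $\sigma$ be an independent uniform sign. Given $(\theta,\sigma)$, draw $J$ independent atoms, with $y_j$ a uniform sign and $x_j\sim G_\theta^{\sigma y_j}$. Form (\ref{atomic}) with a nonrandom $x_0$. If
\[
J\eta\le1\qquad\text{and}\qquad w\le\min\Big\{\frac1{2J},\frac1{40\sqrt N}\Big\},
\]
then every non-interactive procedure has average excess risk at least $0.4\,bJw$.
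\end{lemma}

\begin{proof}
Condition on the public randomness. Write $Z=(Z_1,\dots,Z_n)$, and let $D_Z$ be the classifier. By (\ref{atomrisk}) and symmetry, it suffices to show that $\PP\{D_Z(x_1)\ne y_1\}\ge0.4$.

\emph{A channel for one atom.} Let $\K_\xi$ be the law of $Z$ when the data have law $(1-2w)P_0+2wP_\xi$. Let $\K_0$ be its law under $P_0$. The density of $\K_\xi$ with respect to $\K_0$ is
\[
k_\xi(z)=\prod_{i=1}^n\big(1+2w(l_{i,\xi}(z_i)-1)\big),
\]
where $l_{i,\xi}$ is the likelihood ratio of $Z_i$ under $P_\xi$ and $P_0$. This ratio has mean one under $P_0$, and $|l_{i,\xi}-1|\le e^\alpha-1\le2\alpha$. Consequently,
\begin{equation}\label{chi}
\int(k_\xi-1)^2d\K_0\le e^{16Nw^2}-1\le0.0101,\qquad {\rm TV}(\K_\xi,\K_0)\le0.051 .
\end{equation}
For each $j$ we can write
\[
P=\tfrac12\big[(1-2w)P_0+2wP_{\xi_j}\big]+\tfrac12P^{(j)},\qquad
P^{(j)}=(1-2(J-1)w)P_0+2w\sum_{l\ne j}P_{\xi_l}.
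\]
Hence $Z$ can be generated in two stages. First draw it from $\K_{\xi_j}$. Then replace each coordinate, independently with probability $1/2$, by a fresh message generated from $P^{(j)}$. The first stage depends only on $\xi_j$, and the second only on the other atoms. This remains true if some $P_{\xi_l}$ is replaced by $P_0$.

\emph{Removing the test atom.} Let $Z'$ be the messages when $P_{\xi_1}$ is replaced by $P_0$ in (\ref{atomic}). By the two-stage representation and (\ref{chi}),
\begin{equation}\label{remove}
\PP\{D_Z(x_1)\ne y_1\}\ge\PP\{D_{Z'}(x_1)\ne y_1\}-0.051 .
\end{equation}
Given $(\theta,\sigma)$, the variables $\xi_1$ and $Z'$ are independent. Denote their conditional laws by $\Lambda_\theta^\sigma$ and $\Pi_\theta^\sigma$.

\emph{The other atoms hide the sign.} Change the laws of $\xi_2,\dots,\xi_J$ from $\Lambda_\theta^+$ to $\Lambda_\theta^-$, one at a time. At each step condition on the remaining atoms and use the two-stage representation. This gives
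\[
{\rm TV}(\Pi^+_\theta,\Pi^-_\theta)\le J\,{\rm TV}\Big(\int\K_\xi\,\Lambda^+_\theta(d\xi),\int\K_\xi\,\Lambda^-_\theta(d\xi)\Big)
=\frac J2\int|G^+_\theta f_z-G^-_\theta f_z|\,\K_0(dz),
\]
where $f_z(x)=(k_{(x,1)}(z)-k_{(x,-1)}(z))/2$. Neither $f_z$ nor $\K_0$ depends on $\theta$. By (\ref{chi}), $\int f_z(x)^2\K_0(dz)\le0.0101$ for every $x$. So (\ref{eta}) and the Cauchy--Schwarz inequality yield
\[
\E\,{\rm TV}(\Pi^+_\theta,\Pi^-_\theta)\le0.051\,J\eta\le0.051 .
\]
The law $\Lambda^-_\theta$ is obtained from $\Lambda_\theta^+$ by reversing the label. The error probabilities of any fixed classifier under these two laws therefore sum to one. It follows that $\PP\{D_{Z'}(x_1)\ne y_1\}\ge(1-0.051)/2$, and (\ref{remove}) completes the proof.
\end{proof}

\begin{proof}[Proof of the theorem]
The upper bound is Theorem \ref{t:up}. Let $k=\lceil\sqrt{\log N}\rceil$. Put $a=\kappa$ for the class $\cP$ and $a=\gamma$ for $\PL$. We prove that the minimax excess risk is at least $e^{-Ck}h^\kappa$ whenever
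\begin{equation}\label{hcond}
0<h\le1\qquad\text{and}\qquad\delta(h)\le\delta_*:=(h^a\sqrt N)^{-1/s}.
\end{equation}
For $\PL$ this is (\ref{mainlip}). For $\cP$ it implies (\ref{main}): if $h^\kappa=r(N)/2$, then the definition of $r(N)$ gives $\delta(h)^{-s}N^{-1/2}\ge h^\kappa$, which is (\ref{hcond}).

Set
\[
\ell=\log_2(4N^{1/(2s)}),\qquad\tau=50\ell e^k\le e^{Ck},\qquad t=32\tau^2\delta_* .
\]
If $t>4^{-k-1}h$, then $h\le e^{Ck}\delta_*$, and so $h^{\kappa+s}\le h^{a+s}\le e^{Ck}N^{-1/2}$. The claim then follows from Lemma \ref{l:eu}. From now on let $t\le4^{-k-1}h$. In particular, $N^{-1/(2s)}\le\delta_*<h/2$.

\emph{One pair.} Apply Lemma \ref{l:clusters} with $\delta=2\delta_*$, so that $G_x$ is supported in $B(x,t)$. At most $\ell$ intervals of the form $[h',2h')$, $h'\ge h$, cover $[h,2]$. Condition on the most likely of them for $\|u-v\|$. We obtain a pair with
\begin{equation}\label{pair}
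h'\le\|u-v\|<2h',\qquad\E(G_uf-G_vf)^2\le e^{-k}\varpi(f^2).
\end{equation}

\emph{Parity.} Let $\theta=(u_i,v_i)_{i\le k}$ consist of independent copies of this pair. Put $\lambda=2^{-k/s}$ and
\[
\Phi(z_1,\dots,z_k)=\lambda\sum_{i=1}^k4^{-i}z_i ,\qquad z_i\in V.
\]
These points have norm at most $\lambda/3$. For $\omega\in\{\pm1\}^k$, let $z_i(\omega)=u_i$ if $\omega_i=1$, and $z_i(\omega)=v_i$ otherwise. \emph{Cluster} $\omega$ is the image of $\bigotimes_iG_{z_i(\omega)}$ under $\Phi$. Let $G_\theta^\pm$ be the average of the clusters with $\prod_i\omega_i=\pm1$. Then
\[
G^+_\theta f-G^-_\theta f=2^{1-k}\Big(\bigotimes_{i=1}^k(G_{u_i}-G_{v_i})\Big)(f\circ\Phi).
\]
By (\ref{pair}), the operator $f\mapsto G_uf-G_vf$ from $L_2(\varpi)$ to the $L_2$ space of the pair has norm at most $e^{-k/2}$. Norms of Hilbert space operators multiply under tensor products. Therefore (\ref{eta}) holds on $\Phi(V^k)$, with the image of $\varpi^{\otimes k}$ as reference measure, and with
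\[
\eta=e^{-k^2/2}\le N^{-1/2}.
\]

\emph{Separation.} Cluster $\omega$ lies within distance $\lambda t/3$ of its centre $\Phi(z_1(\omega),\dots,z_k(\omega))$. If $\omega$ and $\omega'$ first differ at index $i$, their centres are at distance at least
\[
\lambda\Big(4^{-i}h'-2h'\sum_{j>i}4^{-j}\Big)\ge\lambda4^{-k}h/3 .
\]
Since $t\le4^{-k-1}h$, distinct clusters are at distance at least $h_0:=\lambda4^{-k}h/6\ge e^{-Ck}h$.

\emph{Membership in the class.} Fix $x_0$ on the unit sphere. Take $b=1$ for $\cP$ and $b=h_0/2$ for $\PL$, and let
\[
J=\lfloor t^{-s}\rfloor,\qquad w=\min\Big\{\frac{(h_0/2)^a}{2J},\frac1{40\sqrt N}\Big\}.
\]
Draw the atoms as in Lemma \ref{l:info}. Every realisation satisfies (i), respectively (ii), of Appendix \ref{a:eu}. We check (\ref{dim}) at a scale $t'\le1$. If $t'\ge\lambda$, one set covers all atoms. If $t\le t'<\lambda$, the $2^k=\lambda^{-s}$ clusters cover them. If $t'<t$, we use $J\le t^{-s}$ singletons. Including $x_0$, at most $2(t')^{-s}$ sets are needed in each case.

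\emph{Conclusion.} We have $J\le\delta_*^{-s}\le\sqrt N$, so $J\eta\le1$. Also,
\[
J\ge t^{-s}/2=(32\tau^2)^{-s}h^a\sqrt N/2,
\]
which gives $Jw\ge e^{-Ck}h^a$. By Lemma \ref{l:info}, the minimax excess risk is at least $0.4\,bJw\ge e^{-Ck}h^\kappa$.
\end{proof}

For integer $s$, these supports also fit Example \ref{ex:latent} with a bounded Lipschitz constant. Reserve a subcube of $[0,1]^s$ with side of order $\lambda$ for each cluster, and use a plateau function there to reach its centre. On the plateau, reserve a subcube with side of order $\lambda t$ for each atom of the cluster, and reach the atom by a tent function. One further tent, of constant width, reaches $x_0$. In every case the height is at most a constant times the width.

\subsection{Proof of Lemma \ref{l:lp}}\label{a:lp}

For $p\le2$ the distance is of negative type, so $\delta(h)=h$. Let $p>2$. If $M$ is a $1$-Lipschitz map into a Hilbert space, then $\|M(x)-M(z)\|$ is a kernel of negative type bounded by $\rho$. The choice $M(x)=d^{1/p-1/2}x$ gives $\delta(h)\ge hd^{1/p-1/2}$. For $p<\infty$, the Mazur map $M(x)=\sign(x)|x|^{p/2}$ satisfies, on the unit ball,
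\[
2^{1-p/2}\|x-z\|_p^{p/2}\le\|M(x)-M(z)\|_2\le\tfrac p2\|x-z\|_p .
\]
The left inequality holds coordinatewise. The right one follows by differentiating along the segment and using H\"older's inequality. Hence $\delta(h)\ge ch^{p/2}$.

The upper bound is a metric cotype computation in the spirit of \citet{MN08}. It is trivial for $d=1$. Otherwise let $D=\min\{\lfloor d/2\rfloor,\lfloor h^{-p}\rfloor\}\ge\min\{d,h^{-p}\}/3$. Map the torus $(\R/2\pi\mathbb Z)^D$ into the unit ball by
\[
x(u)=h(\cos u_j,\sin u_j)_{j\le D}.
\]
Let $F$ satisfy (\ref{F}), put $f=F\circ x$, and let $u$ be uniform on the torus. For $k\in\mathbb Z^D$, let $|k|_0$ be the number of its nonzero entries. Since $\|x(u+\pi e_j)-x(u)\|_p\ge h$, Parseval's identity gives
\[
\delta\le\frac1D\sum_j\E\|f(u+\pi e_j)-f(u)\|^2\le\frac4D\sum_k|k|_0\|\widehat f(k)\|^2 .
\]
Let $t=D^{-1/2}$, and let $v$ be independent of $u$ and uniform on $[-t,t]^D$. For a nonzero integer $l$ we have $|\sin(lt)/(lt)|\le\sin(t)/t\le e^{-t^2/6}$. Therefore
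\[
htD^{1/p}\ge\E\|f(u+v)-f(u)\|^2\ge2\sum_k\big(1-e^{-|k|_0/(6D)}\big)\|\widehat f(k)\|^2\ge\frac2{7D}\sum_k|k|_0\|\widehat f(k)\|^2 .
\]
Thus $\delta\le14hD^{1/p-1/2}$, and the claim follows because $14\sqrt3<25$. \qed

\subsection{Proof of Theorem \ref{t:metric}}\label{a:metric}

\emph{Embeddability is equivalent to $\delta(h)>0$ for all $h$.} If the modulus is positive, take maps $F^{(j)}$ as in (\ref{F}) for $h=1/j$, with positive $\delta$. The direct sum of the maps $2^{-j/2}F^{(j)}$ is a uniform embedding.

Conversely, let $F$ be a uniform embedding. After composing it with the feature map of the Gaussian kernel, we may assume $\|F\|=1$. Let $\omega_F$ be its modulus of continuity. If $\delta(h)=0$, apply Lemma \ref{l:clusters} to the coordinates of $F$ and sum. We find $u,v$ with $\rho(u,v)\ge h$ and
\[
\|F(u)-F(v)\|\le\sqrt{50/\tau}+2\omega_F(16\tau^2\delta).
\]
Choosing first $\tau$ large and then $\delta$ small contradicts the uniform continuity of $F^{-1}$.

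The ``if'' parts of (a), (b) and (c) now follow from Theorem \ref{t:up}. For (b) and (c), note that $q'>q(\X)$ implies $\delta(h)\ge h^{q'/2}$ for small $h$.

\emph{The negative part of (a).} Let $\delta(h)=0$ and fix $n$. For given $J$ and $\tau$, apply Lemma \ref{l:clusters} with $\delta$ so small that $t=16\tau^2\delta$ satisfies $t\le h/8$ and $J\le(2t)^{-s}$. The balls $B(u,h/4)$ and $B(v,h/4)$ do not cover $\X$, since otherwise the kernel $|\rho(x,u)-\rho(z,u)|$ would give $\delta(h)\ge h/2$. Choose $x_0$ outside them.

Given $(u,v)$, draw $J$ independent atoms with uniform signs, the positive ones from $G_u$ and the negative ones from $G_v$. Put $b=h/8$ and $w=b^\kappa/(2J)$. Then (i) holds with $h_0=h/4$, and so does (ii) when $\kappa=1+\gamma$. Condition (\ref{dim}) holds as well: three sets suffice at scales at least $2t$, and $J+1$ singletons suffice below.

Replacing $P_{\xi_1}$ by $P_0$ changes the law of the sample by at most $nw$ in total variation. After this change, the classifier is independent of $\xi_1$ given $(u,v)$. For any data, the joint law of the public randomness and of sequentially interactive messages is at most $e^{n\alpha}$ times their law for one fixed data set. For a fixed classifier $D$ we have $\E|G_uD-G_vD|\le\sqrt{50/\tau}$. It follows that
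\[
\PP\{\widetilde D_n(x_1)\ne y_1\}\ge\tfrac12-\tfrac14e^{n\alpha}\sqrt{50/\tau}-nw .
\]
Let $J,\tau\to\infty$. By (\ref{atomrisk}), the minimax excess risk is at least $b^{1+\kappa}/4$ for every $n$.

\emph{The negative parts of (b) and (c).} Let $2<q'<q(\X)$. Then $\delta(h)<h^{q'/2}$ along a sequence $h\downarrow0$. Fix
\[
0<\zeta<\min\Big\{\frac{q'-2}8,\ \frac{q's}{2+8s}\Big\}.
\]
Apply Lemma \ref{l:clusters} with $\delta=h^{q'/2}$ and $\tau=50J^2$, where $J=\lfloor h^{-\zeta}\rfloor$. The clusters have radius $t\le Ch^{q'/2-4\zeta}$. For small $h$, the choice of $\zeta$ gives $t\le h/4$ and $J\le(2t)^{-s}$.

Use Lemma \ref{l:info} with $G^+_\theta=G_u$, $G^-_\theta=G_v$, $\eta=1/J$, $b=1$, $w=(h/2)^\kappa/(2J)$ and any fixed $x_0$. All resulting distributions are in $\cP$, by (i) and the preceding covering argument. Let $n$ be the largest integer with $40w\sqrt N\le1$. Then $N$ is of order $h^{-2\kappa-2\zeta}$, and so
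\[
R_n(\cP)\ge cN^{-\kappa/(2\kappa+2\zeta)}\qquad\text{for infinitely many }n .
\]
If $q(\X)=\infty$, then $\zeta$ can be arbitrarily large, which proves (b). If $q<q(\X)$, choose $q'$ between them. For small enough $s$ we can take $2\zeta>qs$, which proves (c). \qed

\subsection{Proof of Theorem \ref{t:int}}\label{a:int}

The construction combines max-stable sketches \citep{A17}, coordinate splits in the maximum norm \citep{I01}, and exponential shifts \citep{MPX13}.

For the cube let $T=d$ and $h=(d/N)^{1/(2\kappa+2s)}$. For $\ell_p$ let $h=N^{-1/(2\kappa+2s+p)}$ and $T=h^{-p}$. In both cases $h^{\kappa+s}=\sqrt{T/N}$. Put $\ell=\lceil\log N\rceil$ and $\varepsilon=C_1\ell^3\sqrt{T/N}$, with a large constant $C_1$. We may assume $\varepsilon\le1$, since otherwise the claim is trivial.

\emph{Reduction to a cube.} There is a random map $\Psi:\X\to[0,4]^{T'}$, $T'\le CT\ell$, such that
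\begin{equation}\label{sketch}
\E\|\Psi(x)-\Psi(z)\|_\infty\le4\ell\rho(x,z),\qquad
\PP\{\|\Psi(x)-\Psi(z)\|_\infty<h/4\}\le1/N\ \text{ if }\rho(x,z)\ge h .
\end{equation}
For the cube a translation suffices. For $\ell_p$, first split every coordinate into its positive and negative parts. This preserves norms and multiplies distances by a factor in $[1/2,1]$. For a nonnegative vector $x$ put $a_j(x)=(x_jE_j^{-1/p}-h/4)_+$, with independent standard exponential $E_j$. Assign the indices independently and uniformly to $\lceil20(4/h)^p\rceil$ groups. For each group, record the supremum of its $a_j(x)$, truncated at $4$.

The variable $\max_j|x_j-z_j|E_j^{-1/p}$ has the law of $\|x-z\|_pE_1^{-1/p}$, whose mean is at most $2\|x-z\|_p$. Suppose that $\|x-z\|_p\ge h/2$. With probability at least $1-1/e$, some $j$ has $|a_j(x)-a_j(z)|\ge h/4$. The expected number of indices $i$ with $a_i(x)+a_i(z)>0$ is at most $2(4/h)^p$. So another such index shares the group of the first such $j$ with probability at most $1/10$. Truncation affects $x$ or $z$ with probability at most $2\cdot4^{-p}\le1/8$. The two records therefore differ by at least $h/4$ with probability at least $0.4$. Concatenating $2\ell$ independent copies gives (\ref{sketch}).

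\emph{Queries.} A query is a partition of $\X\times\{\pm1\}$ into at most $e^{C\ell^2}$ sets. It is answered by $C\ell^2/(\alpha\varepsilon)^2$ new individuals, who send their Laplace-perturbed indicator vectors. By Bernstein's inequality, all probabilities of the partition are estimated within $\varepsilon$, except with probability $N^{-2}$. We shall use at most $CT\ell^4$ queries. For large $C_1$, their number is at most $N$, and $n$ individuals suffice.

\emph{One tree.} Draw $\Psi$, put $g=h/32$, and start with the single active cell $\X$. Repeat the following step $2\ell$ times.

For each active cell $A$ and each coordinate $j$, run a binary search on the grid $g\mathbb Z$. At each trial point, compare the estimated masses of the two parts into which it divides $A$, and continue towards the heavier part. If the estimates are accurate, the part judged lighter has mass at most $\mu(A)/2+\varepsilon$. The search thus returns $c_j$ with
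\begin{equation}\label{median}
\mu(A\cap\{\Psi_j\le c_j\})\le\mu(A)/2+\varepsilon,\qquad\mu(A\cap\{\Psi_j>c_j+g\})\le\mu(A)/2+\varepsilon .
\end{equation}
The active cells are disjoint, so $C\ell$ queries per coordinate serve all of them.

Next, draw new independent exponential shifts $\zeta_0,\zeta_{j,\pm}$ of mean $g/(2\ell)$, common to all active cells. Split $A$ according to which of the scores
\[
2g+\zeta_0,\qquad\pm(\Psi_j(x)-c_j)+\zeta_{j,\pm}\quad(j\le T')
\]
is the largest, breaking ties in a fixed order. The part where the first score wins is \emph{terminal}, and the other parts are active. The final partition has at most $(2T'+1)^{2\ell}\le e^{C\ell^2}$ leaves. One more query estimates $\nu$ on every leaf within $2\varepsilon$.

\emph{The forest.} Grow $2\ell$ independent trees. Classify $x$ by the sign of the sum of the estimates of $\nu$ over the terminal leaves that contain $x$.

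With probability at least $1-2/N$, all queries are accurate and all shifts are less than $g$. Call this event $\Omega$. On $\Omega$, a terminal leaf satisfies $|\Psi_j-c_j|<3g$ for all $j$, so its image under $\Psi$ has diameter less than $h/4$. An active child lies in one of the sets in (\ref{median}). Hence a leaf that is not terminal has mass at most $4^{-\ell}+2\varepsilon\le3\varepsilon$.

We also need that close points usually share a leaf; here we do not condition on $\Omega$. By the memoryless property, the gap between the two largest scores at $x$ is stochastically at least an exponential variable of mean $g/(2\ell)$. A step can separate $x$ from $z$ only if this gap is at most $2\|\Psi(x)-\Psi(z)\|_\infty$. By (\ref{sketch}), a tree thus separates them with probability at most $C\ell^3\rho(x,z)/h$. Choose $t=ch/\ell^3<h$ so that this is at most $1/4$ when $\rho(x,z)\le t$.

\emph{The risk.} Let $A$ be a $t$-cell with $|\nu|(A)>10\ell\varepsilon$. Let $x\in A\setminus\partial_h$, and suppose that $m(x)>0$; the other sign is symmetric. Then $m\ge0$ on $A$. By Markov's inequality, in each tree the leaf of $x$ contains at least half of the $|\nu|$-mass of $A$ with probability at least $1/2$. Except with probability $1/N$, this happens in some tree. On $\Omega$ that leaf is terminal, since its mass exceeds $3\varepsilon$.

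All points $z\in S$ with $m(z)<0$ are at distance at least $h$ from $x$. By (\ref{sketch}), the sum over the trees of
\[
|\nu|\{z:\ m(z)<0,\ \|\Psi(x)-\Psi(z)\|_\infty<h/4\}
\]
has mean at most $2\ell/N$. It exceeds $\varepsilon$ with probability at most $2\ell/(N\varepsilon)\le2\ell\varepsilon$. On $\Omega$, this sum bounds the negative mass in the terminal leaves of $x$.

Outside these exceptional events, the vote at $x$ is at least $|\nu|(A)/2-\varepsilon-4\ell\varepsilon>0$. Adding the contributions of $\partial_h$ and of the remaining $t$-cells, we obtain
\[
\E\{L(\widetilde D_n)\}-L^*\le c^*h^\kappa+10\ell\varepsilon\,c_0t^{-s}+2\ell\varepsilon+3/N\le C\ell^{4+3s}h^\kappa .
\]
This proves both bounds. \qed

\end{document}
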